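# Minimax Estimation of Distribution Functions under Association

Claude

*Autonomous unpublished manuscript*

Key Words: association; kernel estimator; minimax risk; optimal bandwidth; Pinsker constant.

## Abstract

We determine, up to constant factors, the minimax mean square error for estimating the $p$-dimensional marginal distribution function of a stationary associated sequence. The result covers every dimension, every Hölder exponent $\beta\ge1$ and every nonincreasing bound on the covariances. A kernel estimator with an explicit bandwidth attains this risk. The empirical distribution function misses it by a power of $n$ when $\beta>1$ and the covariance bound is $k^{-a}$ with $a<2$. In dimension one we also find the exact minimax constant for the integrated error under summable covariances, and we show that $a=4$ is the threshold for the optimality of the classical bandwidth $n^{-1/3}$.

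## 1. Introduction and Assumptions

With independent observations, little is gained by smoothing the empirical distribution function. It is asymptotically minimax (Dvoretzky et al. (1956)), and a kernel estimator with bandwidth of order $n^{-1/3}$ improves only the second term of the mean square error (Reiss (1981), Jin and Shao (1999)). The corresponding second order minimax theory is due to Golubev and Levit (1996). Even for the special distributions of Chacón et al. (2014), the gain is a constant factor.

For associated observations the problem goes back to Bagai and Prakasa Rao (1991) and Roussas (1991). The mean square error of the kernel estimator was studied by Cai and Roussas (1998) in dimension one, by Azevedo and Oliveira (2000) in dimension two, and by Azevedo and Oliveira (n.d.), our starting point, in dimension $p$. These papers ask how the best bandwidth depends on the decay of the covariances, and propose the orders $n^{-1}$ and $n^{-1/3}$ under different conditions. They bound covariances of indicators by $\mathrm{Cov}^{1/3}(X_0,X_k)$, so they need decay $k^{-a}$ with at least $a>3$. Demichev (2014) brought the exponent $1/3$ arbitrarily close to $1/2$, which gives an error of order $n^{-1}$ for $a>2$. Kernel estimators have also been studied in long memory models, for instance by Estévez-Pérez and Vieu (2002). All these results concern particular estimators. We know of no earlier determination of the best accuracy possible under association.

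Our main result, Theorem 7, gives this accuracy. If the covariances are bounded by $\theta_k$ and the distribution function has smoothness $\beta$, the minimax mean square error is of order $h_n^{2\beta}$, where
$$h_n^{2\beta}=\frac1n\sum_{k=0}^{n-1}\min\Big(\theta_k^{1/2},\frac{\theta_k}{h_n^2}\Big), \tag{1}$$
and the kernel estimator with bandwidth $h_n$ attains it. For example, if $\beta=2$ and $\theta_k=k^{-a}$ with $1<a<2$, the minimax risk is of order $n^{-2a/(a+2)}$, while the maximal risk of the empirical distribution function is of order $n^{-a/2}$. So smoothing can improve the rate of convergence even when the covariances are summable. The reason is that a slowly changing random bump of height and width $w$ in the distribution function adds about $w^2$ to the covariances of indicators, but only about $w^4$ to those of the variables.

Section 2 proves a variance bound with no logarithmic loss. Section 3 proves the matching lower bound for all estimators, and gives an estimator that needs no knowledge of the covariances. Section 4 finds an exact minimax constant. Section 5 explains when the orders $n^{-1}$ and $n^{-1/3}$ occur.

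**Definition 1 (Esary et al. (1967))** *A family of random variables is associated if any two bounded, coordinatewise nondecreasing functions of finitely many of its members have nonnegative covariance.*

Independent variables are associated. Association is preserved by nondecreasing maps, by unions of independent families and by weak limits.

Let $\{X_t\}_{t\in\mathbb Z}$ be stationary, put $\mathbf X_{i,p}=(X_i,\dots,X_{i+p-1})$, and let $\mathbf F_p$ be the distribution function of this vector. We observe $X_1,\dots,X_{n+p-1}$. For a kernel $u$, put $\mathbf U(\mathbf x)=\prod_{r=1}^p\int_{-\infty}^{x_r}u(t)\,dt$ and
$$\widehat F_h(\mathbf x)=\frac1n\sum_{i=1}^n\mathbf U\Big(\frac{\mathbf x-\mathbf X_{i,p}}h\Big),\qquad h>0 .$$
We write $\widehat F_0$ for the empirical distribution function of the same $n$ vectors.

Fix $\beta\ge1$, $B>0$ and a sequence $1=\theta_0\ge\theta_1\ge\dots\ge0$. Let $\nu=\lceil\beta\rceil-1$.

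**Assumptions**

$(A_1)$ The sequence $\{X_t\}$ is strictly stationary, associated and square integrable, and $X_0$ has a density bounded by $B$.

$(A_2)$ The partial derivatives of $\mathbf F_p$ of order $\nu$ exist and are Hölder continuous, for the maximum norm, with exponent $\beta-\nu$ and constant $B$.

$(A_3)$ $\mathrm{Cov}(X_0,X_k)\le\theta_k$ for every $k\ge1$.

$(A_4)$ The kernel $u$ is bounded and supported in $[-1,1]$, with $\int u=1$ and $\int t^ju(t)\,dt=0$ for $1\le j\le\nu$.

We denote by $\mathcal P(\theta)$ the class of laws satisfying $(A_1)$–$(A_3)$.

**Remark 2** *The normalization $\theta_1\le1$ is a choice of scale. No regularity is required of the law of $(X_0,X_k)$ for $k\ge p$. It may have a singular part, as happens for the moving minima simulated by Azevedo and Oliveira (n.d.).*

Finally, define
$$\Theta_n=\sum_{k=0}^{n-1}\theta_k^{1/2},\qquad v_n(0)=\frac{\Theta_n}n,\qquad v_n(h)=\frac1n\sum_{k=0}^{n-1}\min\Big(\theta_k^{1/2},\frac{\theta_k}{h^2}\Big).$$
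On $[0,1]$ the function $v_n$ is continuous and nonincreasing, with values in $[1/n,1]$. Hence (1) has a unique solution $h_n\in(0,1]$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. In Sections 2 and 3 these depend only on $p,\beta,B,u$ and, in lower bounds, on the point $\mathbf x$. In the table of Corollary 8 they also depend on $a$.

## 2. The Variance of the Estimators

In this section we bound the variance of $\widehat F_h$. Put $H_k(y,z)=\mathrm{Cov}(\mathbb 1_{\{X_0\le y\}},\mathbb 1_{\{X_k\le z\}})$ and $S_n(\varphi)=\sum_{t=1}^n\varphi(X_t)$. We use three known facts: Hoeffding's identity, the inequality of Lebowitz (1972), and Theorem 1.5.3 of Bulinski and Shashkin (2007), which extends an inequality of Newman (1984).

**Lemma 3** *Let $\{X_t\}$ be stationary, associated and square integrable. Then:*

*(i) $H_k\ge0$ and $\iint H_k(y,z)\,dy\,dz=\mathrm{Cov}(X_0,X_k)$;*

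*(ii) $0\le\mathrm{Cov}\big(\mathbb 1_{\{\mathbf X_{i,p}\le\mathbf y\}},\mathbb 1_{\{\mathbf X_{j,p}\le\mathbf z\}}\big)\le\sum_{r,s=1}^pH_{j-i+s-r}(y_r,z_s)$;*

*(iii) if $I,I'$ are finite and disjoint, and $f,g$ are Lipschitz in each coordinate with constants $\Lambda,\Lambda'$, then*
$$\big|\mathrm{Cov}\big(f(X_t,t\in I),g(X_t,t\in I')\big)\big|\le\Lambda\Lambda'\sum_{s\in I,\,t\in I'}\mathrm{Cov}(X_s,X_t).$$

**Theorem 4** *Suppose $(A_1)$, $(A_3)$ and $(A_4)$ hold. Then $\mathrm{Var}\,\widehat F_h(\mathbf x)\lesssim v_n(h)$ for all $\mathbf x\in\mathbb R^p$ and $0\le h\le1$.*

The main case is $p=1$, $h=0$. We will divide the line into shells around $x$ and show that the numbers of visits to shells of very different widths cannot have a large negative correlation. This requires a bound on lower tails, which we get from the characteristic function comparison of Newman (1980).

**Lemma 5** *Suppose $(A_1)$ and $(A_3)$ hold. Let $\varphi\ge0$ be bounded and $\Lambda$-Lipschitz. Let $K=2m\ell$ with $m,\ell\in\mathbb N$, and let $\sigma>0$ satisfy $\sigma^2\ge m\,\mathbb ES_\ell(\varphi)^2$. Then, for $R\ge1$,*
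$$\mathbb E\big(\mathbb ES_K(\varphi)-S_K(\varphi)-4R\sigma\big)_+^2\lesssim\frac{\sigma^2}{R^2}+\Gamma,\qquad\text{where }\ \Gamma=K\Lambda^2\sum_{\ell\le k<K}\theta_k .$$

**Proof:** Split $S_K(\varphi)$ into $2m$ blocks of length $\ell$, and let $Y_1,\dots,Y_m$ be the sums over the odd blocks. By stationarity and the triangle inequality, it suffices to treat $Y=\sum_rY_r$ with threshold $2R\sigma$.

Put $\zeta_r=Y_r\wedge\sigma-\mathbb E(Y_r\wedge\sigma)$, $W=\sum_r\zeta_r$ and $t=R\sigma$. Since $\mathbb E(Y_r-\sigma)_+\le\mathbb EY_r^2/\sigma\le\sigma/m$, we have $\mathbb EY-Y\le\sigma-W$. Hence $(\mathbb EY-Y-2t)_+\le(|W|-t)_+$. The function $\Phi(y)=y^2-2t^2(1-\cos(y/t))$ satisfies
$$(|y|-t)_+^2\lesssim\Phi(y)\le\frac{y^4}{12t^2}.$$

Let $W^*$ be a sum of $m$ independent copies of $\zeta_1$. Lemma 3(iii) gives $|\mathbb EW^2-\mathbb EW^{*2}|\le2\Gamma$. Applied to real and imaginary parts, it also gives
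$$\big|\mathbb Ee^{iW/t}-\mathbb Ee^{iW^*/t}\big|\le\sum_{r=2}^m\big|\mathrm{Cov}\big(e^{i(\zeta_1+\dots+\zeta_{r-1})/t},e^{i\zeta_r/t}\big)\big|\le\frac{4\Gamma}{t^2}.$$
Therefore $\mathbb E\Phi(W)\le\mathbb EW^{*4}/(12t^2)+10\Gamma$. Finally, $|\zeta_1|\le\sigma$ and $m\,\mathbb E\zeta_1^2\le\sigma^2$ imply $\mathbb EW^{*4}\le4\sigma^4$. ■

**Lemma 6** *Suppose $(A_1)$ and $(A_3)$ hold. Then $\mathrm{Var}\,S_n(\mathbb 1_{(-\infty,x]})\lesssim n\Theta_n$ for every $x\in\mathbb R$.*

**Proof:** We may take $x=0$ and $n\ge2$. Let $J=\lceil\log_2n\rceil$.

*Step 1: the widths.* Put $\alpha_0=1$ and $\alpha_i=2^i\theta_{2^i}^{1/2}$ for $1\le i\le J$. For $0\le j\le J$ define
$$b_j=\sum_{i=0}^J2^{-|i-j|/4}\alpha_i,\qquad w_j=(2^{-j}b_j)^{1/2}.$$
Since $\theta$ is nonincreasing, $\sum_jb_j\lesssim\Theta_n$. Also $b_j\le2^{|i-j|/4}b_i$, so $2^{-5/8}\le w_{j+1}/w_j\le2^{-3/8}$. Moreover $w_0\ge1$, and $\theta_k\le w_j^4$ for $k\ge2^j$. Consequently
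$$\sum_{2^m\le k<2^J}\theta_k\le\sum_{r=m}^{J-1}2^{-r}b_r^2\lesssim2^{-m}b_m^2. \tag{2}$$

Let $\chi_0\equiv1$. For $1\le j\le J$, let $\chi_j(y)$ equal $1$ for $|y|\le w_j$, vanish for $|y|\ge w_{j-1}$, and be linear in $|y|$ in between. For $j<J$ put
$$\varphi_j=\chi_j-\chi_{j+1},\qquad\varphi_j^-=\varphi_j\mathbb 1_{(-\infty,0]},\qquad\varphi_j^+=\varphi_j\mathbb 1_{(0,\infty)}.$$
The function $\varphi_j$ vanishes near $0$. Thus $\chi_j$ and $\varphi_j^\pm$ are nonnegative, have Lipschitz constants $\lesssim1/w_j$, and have expectations $\lesssim w_j$ when evaluated at $X_0$.

*Step 2: second moments of the shells.* For $\varphi\ge0$ put $q_j(\varphi)=\sum_{|k|<2^j}\mathbb E[\varphi(X_0)\varphi(X_k)]$. All the terms are nonnegative, so
$$\mathbb ES_L(\varphi)^2\le Lq_j(\varphi)\qquad\text{for }L\le2^j, \tag{3}$$
and $q_j(\chi_j)\ge q_j(\chi_{j+1})+q_j(\varphi_j)$. By Lemma 3(iii),
$$q_{j+1}(\chi_{j+1})-q_j(\chi_{j+1})\lesssim2^j\big(w_j^2+w_j^4/w_j^2\big)=2b_j .$$
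We add these inequalities over $j$, using $q_0(\chi_0)=1$. With $d_j=b_j+q_j(\varphi_j)$, the result is
$$q_J(\chi_J)+\sum_{j<J}d_j\lesssim\Theta_n. \tag{4}$$

*Step 3: reduction to pairs of shells.* Let $g^\pm=\sum_{j<J}\varphi_j^\pm$. Then $g^-+g^+=1-\chi_J$ and $0\le\mathbb 1_{(-\infty,0]}-g^-\le\chi_J$. It follows that
$$\mathrm{Var}\,S_n(\mathbb 1_{(-\infty,0]})\le2\mathrm{Var}\,S_n(g^-)+2\mathbb ES_n(\chi_J)^2\le4\mathbb ES_n(\chi_J)^2-4\mathrm{Cov}\big(S_n(g^-),S_n(g^+)\big).$$
The function $g^-$ is nonincreasing and $g^+$ is nondecreasing, so $\mathrm{Cov}(g^-(X_0),g^+(X_k))\le0$ for every $k$. Hence
$$\frac1{4n}\mathrm{Var}\,S_n(\mathbb 1_{(-\infty,0]})\le q_J(\chi_J)+\sum_{i,j<J}D_{ij},\qquad D_{ij}=-\sum_{|k|<2^J}\mathrm{Cov}\big(\varphi_i^-(X_0),\varphi_j^+(X_k)\big).$$
By (4), the lemma will follow from
$$D_{ij}\lesssim2^{-|i-j|/80}(d_id_j)^{1/2}. \tag{5}$$

*Step 4: proof of (5).* By symmetry assume $i\le j$, and write $c_k=\mathrm{Cov}(\varphi_i^-(X_0),\varphi_j^+(X_k))$. For $i\le m\le j$ we have $b_m^2\le2^{(j-i)/4}b_ib_j$. So (2) and Lemma 3(iii) give
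$$\sum_{2^m\le|k|<2^J}|c_k|\lesssim\frac{2^{-m}b_m^2}{w_iw_j}\le2^{j-m}\,2^{-(j-i)/4}(b_ib_j)^{1/2}. \tag{6}$$
If $j-i<20$, use (6) with $m=j$, and use $-c_k\le\mathbb E\varphi_i^-(X_0)\,\mathbb E\varphi_j^+(X_0)\lesssim w_iw_j$ for $|k|<2^j$. This gives (5).

Otherwise put $s=\lfloor(j-i)/20\rfloor\ge1$, $R=2^s$, $\ell=2^iR$ and $K=2^jR^{-4}$. Then $K/\ell$ is an even integer and $3K\le2^j$. Define
$$A=\sum_{t=1}^K\varphi_i^-(X_t),\qquad A'=\sum_{t=1-K}^{2K}\varphi_j^+(X_t).$$
We have $K^{-1}\mathrm{Cov}(A,A')=\sum_k\omega_kc_k$, where $\omega_k\in[0,1]$ equals $1$ for $|k|\le K$ and $0$ for $|k|\ge2K$. By (6) with $m=j-4s$,
$$D_{ij}\le K^{-1}\mathbb E\big[(\mathbb EA-A)A'\big]+CR^{-1}(b_ib_j)^{1/2}.$$

By (3) and Minkowski's inequality, $\mathbb ES_\ell(\varphi_i^-)^2\le R^22^id_i=\ell Rd_i$. So Lemma 5 applies with $\sigma^2=KRd_i$. Together with (2) it yields
$$\mathbb E(\mathbb EA-A-4R\sigma)_+^2\lesssim\frac{Kd_i}R+\frac{K\,2^{-i-s}b_{i+s}^2}{w_i^2}\lesssim Kd_iR^{-1/2}.$$
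Further, $A'\ge0$, $\mathbb EA'\lesssim Kw_j$ and, by (3), $\mathbb EA'^2\le3Kd_j$. The Cauchy–Schwarz inequality now gives
$$K^{-1}\mathbb E\big[(\mathbb EA-A)A'\big]\lesssim R\sigma w_j+R^{-1/4}(d_id_j)^{1/2}.$$
Since $R\sigma w_j=R^{-1/2}(d_ib_j)^{1/2}$, this proves (5). ■

**Proof (of Theorem 4):** For $N\ge1$, the positivity of $H_k$, the Cauchy–Schwarz inequality and Lemma 6 give
$$\sum_{|k|\le N}H_k(y,z)\le\frac1N\mathrm{Cov}\big(S_{2N}(\mathbb 1_{(-\infty,y]}),S_{2N}(\mathbb 1_{(-\infty,z]})\big)\lesssim\Theta_N. \tag{7}$$
By Lemma 3(ii),
$$0\le\mathrm{Cov}\big(\widehat F_0(\mathbf y),\widehat F_0(\mathbf z)\big)\le\frac1n\sum_{r,s=1}^p\ \sum_{|k|<n+p}H_k(y_r,z_s). \tag{8}$$
This settles $h=0$.

For $h>0$ we have $\widehat F_h(\mathbf x)=\int\widehat F_0(\mathbf x-h\mathbf t)\prod_ru(t_r)\,d\mathbf t$. Its variance is therefore at most the integral of the right side of (8) against the absolute values of two kernels. Let $N\ge1$ be the number of indices $0\le k<n$ with $\theta_k\ge h^4$. By (7), the lags $|k|\le N+p$ contribute $\lesssim\Theta_N/n$. By Lemma 3(i), each remaining lag contributes $\lesssim\theta_{|k|}/(nh^2)$. The total is
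$$\lesssim\frac1n\Big(\Theta_N+h^{-2}\sum_{N\le k<n}\theta_k\Big)=v_n(h).\qquad■$$

## 3. The Minimax Mean Square Error

We now show that no estimator improves on the balance between bias and variance given by Theorem 4. Infima are taken over all measurable functions of the sample.

**Theorem 7** *Let $p\ge1$, $\beta\ge1$, $B>0$ and $\mathbf x\in\mathbb R^p$, and suppose $(A_4)$ holds. Then, uniformly in $n$ and in the sequence $\theta$,*

*(i)* $\displaystyle\inf_{\widetilde F}\sup_{\mathcal P(\theta)}\mathbb E\big(\widetilde F-\mathbf F_p(\mathbf x)\big)^2\ \asymp\ \sup_{\mathcal P(\theta)}\mathbb E\big(\widehat F_{h_n}(\mathbf x)-\mathbf F_p(\mathbf x)\big)^2\ \asymp\ h_n^{2\beta}$;

*(ii)* $\displaystyle\sup_{\mathcal P(\theta)}\mathbb E\big(\widehat F_0(\mathbf x)-\mathbf F_p(\mathbf x)\big)^2\ \asymp\ \frac1n\sum_{k=0}^{n-1}\theta_k^{1/2}$.

*The minimax mean absolute error is of order $h_n^\beta$.*

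**Corollary 8** *The minimax mean square error is $O(1/n)$ if and only if $\sum_k\theta_k^{1/2}<\infty$. For $\beta>1$ and $\theta_k=k^{-a}$, $k\ge1$, the orders are as follows, in every dimension $p$.*

| Decay | Minimax risk $h_n^{2\beta}$ | Maximal risk of $\widehat F_0$ |
|---|---|---|
| $0<a<1$ | $n^{-a\beta/(\beta+1)}$ | $n^{-a/2}$ |
| $a=1$ | $(n^{-1}\log n)^{\beta/(\beta+1)}$ | $n^{-1/2}$ |
| $1<a<2$ | $n^{-a\beta/(a\beta+2-a)}$ | $n^{-a/2}$ |
| $a=2$ | $n^{-1}\log n$ | $n^{-1}\log n$ |
| $a>2$ | $n^{-1}$ | $n^{-1}$ |

**Proof:** We always have $nh_n^{2\beta}\le\sum_k\theta_k^{1/2}$. If $nh_n^{2\beta}$ is bounded, then $h_n\to0$, and Fatou's lemma in (1) shows that the series converges. For the table, split the sum in (1) at $k=h_n^{-4/a}$. ■

The lower bounds use two lemmas. The first builds associated sequences from randomly perturbed distribution functions. The second limits the information that a sample carries about the mean of a perturbation.

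**Lemma 9** *Let $F_0$ have a density $f_0$ and finite variance. Let $\psi_\lambda$ be finitely or countably many nonnegative Lipschitz functions, supported in a common bounded interval, with $\sum_\lambda|\psi_\lambda'|\le f_0$ almost everywhere. Let $\{Z_\lambda(t)\}_t$ be mutually independent, stationary, associated sequences with values in $[-1,1]$. Let $\eta_t$ be independent uniform variables on $(0,1)$, independent of these sequences. Put*
$$G_t=F_0-\sum_\lambda Z_\lambda(t)\psi_\lambda,\qquad X_t=\inf\{y:G_t(y)\ge\eta_t\}.$$
*Then $\{X_t\}$ is stationary and associated. Its marginal distribution function is $F_0-\sum_\lambda\mathbb EZ_\lambda(0)\,\psi_\lambda$, with density at most $2f_0$. Writing $\rho_\lambda(k)=\mathrm{Cov}(Z_\lambda(0),Z_\lambda(k))$, we have, for $k\ne0$,*
$$H_k(y,z)=\sum_\lambda\rho_\lambda(k)\psi_\lambda(y)\psi_\lambda(z),\qquad\mathrm{Cov}(X_0,X_k)=\sum_\lambda\rho_\lambda(k)\Big(\int\psi_\lambda\Big)^2. \tag{9}$$

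**Proof:** Each $G_t$ is a distribution function with density at most $2f_0$. Given the $Z_\lambda$, the $X_t$ are independent with distribution functions $G_t$. This gives the marginal and, with Lemma 3(i), the formulas (9). Each $X_t$ is nondecreasing in $\eta_t$ and in every $Z_\lambda(t)$, which proves association for finitely many $\lambda$. The countable case follows by taking weak limits. ■

**Lemma 10** *Let $1=r(0)\ge r(1)\ge\cdots$, with $r(k)=0$ for $k\ge L$. There is a stationary, associated, centered Gaussian sequence $\xi$ with unit variance and $\mathrm{Cov}(\xi(0),\xi(k))\le r(k)$ that has the following property. For*
$$\sigma^2=\frac1{n+L}\sum_{k\ge0}r(k),$$
*the vector $(\mu+\xi(t))_{1\le t\le n}$ can be generated from one $N(\mu,\sigma^2)$ observation by a randomization that does not depend on $\mu$. If $r(k)=1$ for all $k<L$, the covariances are $(1-|k|/L)_+$.*

**Proof:** Let $\xi^{(l)}(t)=l^{-1/2}(\epsilon_{l,t}+\dots+\epsilon_{l,t+l-1})$, where the $\epsilon_{l,t}$ are independent standard normal variables. Put $\pi_l=r(l-1)-r(l)$ and $\xi=\sum_{l=1}^L\pi_l^{1/2}\xi^{(l)}$. This sequence is associated, and its covariance at lag $k\ge0$ is $\sum_l\pi_l(1-k/l)_+\le r(k)$.

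The sum $\sum_{t=1}^ny_t\xi^{(l)}(t)$ is a combination of $n+l-1$ independent standard normal variables, with coefficients adding up to $l^{1/2}\sum_ty_t$. Its variance is therefore at least $l(\sum_ty_t)^2/(n+L)$. Since $\sum_ll\pi_l=\sum_kr(k)$, the covariance matrix $\Sigma$ of $(\xi(t))_{1\le t\le n}$ is such that $\Sigma-\sigma^2\mathbf 1\mathbf 1^T$ is positive semidefinite. Repeat the observation $n$ times and add an independent centered Gaussian vector with this last covariance matrix. ■

Below, $\mathrm{cl}(y)=\max(-1,\min(y,1))$. The proof ends with Le Cam's two point method and the Hammersley–Chapman–Robbins argument; see Tsybakov (2009) for the divergence inequalities used.

**Proof (of Theorem 7):** Taylor's formula, $(A_2)$ and $(A_4)$ give
$$\big|\mathbb E\widehat F_h(\mathbf x)-\mathbf F_p(\mathbf x)\big|\le C_0h^\beta,\qquad C_0=Bp^\nu\|u\|_1^p. \tag{10}$$
With Theorem 4, this proves all the upper bounds. We turn to the lower bounds, and write $h=h_n$.

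*Step 1: the scales.* Put $w_j=2^{-j}$ for $0\le j\le J$, where $J$ is now defined by $w_J\le h<2w_J$. For $0\le k<n$ let
$$r_j(k)=\mathbb 1_{\{\theta_{pk}\ge w_j^4\}}\quad(j<J),\qquad r_J(k)=\min(1,\theta_{pk}/w_J^4),$$
and let $r_j(k)=0$ for $k\ge n$. For $k<n$,
$$\sum_jw_j^4r_j(k)\le3\theta_{pk},\qquad\sum_jw_j^2r_j(k)\ge\tfrac14\min\big(\theta_{pk}^{1/2},\theta_{pk}/h^2\big). \tag{11}$$
The first bound is a geometric sum. For the second, keep the smallest $j$ with $w_j^4\le\theta_{pk}$, or $j=J$ if there is none.

Let $\xi_j$ be independent sequences given by Lemma 10 for $r_j$ and $L=n$, and let $\sigma_j^2$ be the corresponding variances. By (11) and the monotonicity of $\theta$,
$$V:=\sum_jw_j^2\sigma_j^2\ge\frac{v_n(h)}{8p}=\frac{h^{2\beta}}{8p}.$$
For a small constant $\varepsilon\in(0,1/2]$ put $\mu_j=\varepsilon h^\beta\sigma_j^2w_j/V$. Then
$$\sum_j\mu_jw_j=\varepsilon h^\beta,\qquad\sum_j\frac{\mu_j^2}{\sigma_j^2}\le8p\varepsilon^2,\qquad0\le\mu_j\le\frac{\varepsilon h^\beta}{w_J}\le1. \tag{12}$$

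*Step 2: two laws.* Let $F_0$ be a centered normal distribution function. Take its variance so large that $f_0\le B/2$ and $\prod_rF_0(y_r)$ satisfies $(A_2)$ with constant $B/2$. Fix a smooth $\psi$ with $\mathbb 1_{[-1/2,1/2]}\le\psi\le\mathbb 1_{[-1,1]}$, and put
$$\psi_j(y)=\kappa w_j\psi\big((y-x_1)/w_j\big).$$
At each point at most one $\psi_j'$ is nonzero. So $\sum_j|\psi_j'|\le f_0$ for a sufficiently small constant $\kappa\le1/4$.

For $e\in\{0,1\}$, apply Lemma 9 with $Z_j(t)=\mathrm{cl}(e\mu_j+\xi_j(t))$. Take $p$ independent copies of the resulting sequence and place them on the $p$ residue classes modulo $p$. The interleaved sequence is stationary and associated. Call its law $P_e$.

Both laws satisfy $(A_1)$. Their covariances vanish at lags not divisible by $p$. At lag $pk$, by (9), (11) and Lemma 3(iii), they are at most $12\kappa^2\theta_{pk}$. So $(A_3)$ holds.

Any $p$ consecutive variables are independent. The marginal under $P_0$ is $F_0$, and under $P_1$ it is
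$$F_1=F_0-\sum_jm(\mu_j)\psi_j,\qquad m(\mu)=\mathbb E\,\mathrm{cl}(\mu+\xi_0(0)).$$
On $[0,1]$ we have $\mu/3\le m(\mu)\le\mu$. The full $C^\beta$ norm of $F_1-F_0$ is therefore
$$\lesssim\sum_j\mu_jw_j^{1-\beta}\le w_J^{-\beta}\varepsilon h^\beta\le2^\beta\varepsilon .$$
As $C^\beta(\mathbb R^p)$ is an algebra, $\prod_rF_1(y_r)$ satisfies $(A_2)$ when $\varepsilon$ is small. Hence $P_0,P_1\in\mathcal P(\theta)$.

*Step 3: comparison.* We have $F_1\le F_0$ everywhere and $F_0(x_1)-F_1(x_1)\ge\kappa\varepsilon h^\beta/3$. Thus
$$D:=\prod_rF_0(x_r)-\prod_rF_1(x_r)\gtrsim h^\beta .$$
The sample contains at most $n$ consecutive terms of each copy. By Lemma 10, it can be generated from $p$ independent observations of each $N(e\mu_j,\sigma_j^2)$, by a randomization that does not depend on $e$. By (12), the $\chi^2$ divergence of the law of the sample under $P_1$ from its law under $P_0$ is at most $\exp(8p^2\varepsilon^2)-1$. This is at most $1$ for small $\varepsilon$, and then the total variation distance is at most $1/2$. So every estimator satisfies
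$$\max_{e}\mathbb E_e\big|\widetilde F-\mathbf F_p(\mathbf x)\big|\ge D/4 .$$
This proves the lower bound for the absolute error, and hence (i).

For (ii), repeat the construction with $\beta$ replaced by $1$ in the definitions of $h$ and $\mu_j$, keeping the same $F_0$. The law $P_0$ is still in $\mathcal P(\theta)$, and $\widehat F_0(\mathbf x)$ is unbiased under both laws. The Cauchy–Schwarz inequality and the bound $\chi^2\le1$ give $\mathrm{Var}_0\widehat F_0(\mathbf x)\ge D^2\gtrsim h^2$. Finally $v_n(0)\le v_n(h)+h^2=2h^2$. ■

The bandwidth $h_n$ depends on $\theta$, which is rarely known. The next estimator avoids it. Like the method of Lepskii (1990), it compares successive bandwidths, but here the known quantity is the bound on the bias.

Put $\delta_j=C_02^{-j\beta}$ and $T_0=\widehat F_1(\mathbf x)$. For $j\ge1$, let $T_j$ be the point nearest to $\widehat F_{2^{-j}}(\mathbf x)$ in the interval with center $T_{j-1}$ and radius $2(\delta_{j-1}-\delta_j)$. The limit $T=\lim_jT_j$ exists, and $|T-T_j|\le2\delta_j$.

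**Theorem 11** *Suppose $(A_4)$ holds. For every $\theta$, $\sup_{\mathcal P(\theta)}\mathbb E|T-\mathbf F_p(\mathbf x)|\lesssim h_n^\beta$. Thus $T$ attains the minimax order of the mean absolute error for all covariance bounds simultaneously.*

**Proof:** Put $e_j=|T_j-\mathbf F_p(\mathbf x)|$ and $N_j=\widehat F_{2^{-j}}(\mathbf x)-\mathbb E\widehat F_{2^{-j}}(\mathbf x)$. At step $j$ there are two possibilities. Either $T_j$ is at least as close to $\mathbf F_p(\mathbf x)$ as $\widehat F_{2^{-j}}(\mathbf x)$ is, or it has moved the full radius toward $\mathbf F_p(\mathbf x)$ without passing it. So, by (10),
$$e_j-2\delta_j\le\max\big(|N_j|-\delta_j,\ e_{j-1}-2\delta_{j-1}\big).$$
Since $e_0\le|N_0|+\delta_0$, induction gives $|T-\mathbf F_p(\mathbf x)|\le4\delta_j+\sum_{i\le j}(|N_i|-\delta_i)_+$ for every $j$.

Choose $j$ with $h_n\le2^{-j}<2h_n$. For $i\le j$, Theorem 4 gives $\mathbb EN_i^2\lesssim h_n^{2\beta}$. As $(|y|-\delta)_+\le y^2/\delta$, the expected error is $\lesssim\delta_j+h_n^{2\beta}\sum_{i\le j}\delta_i^{-1}\lesssim h_n^\beta$. ■

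## 4. The Exact Constant under Summable Covariances

Summability of the covariances is the condition of Newman's (1980) central limit theorem. We show that, under this condition, estimating a distribution function in integrated squared error has the same asymptotic minimax risk as recovering a signal in white noise.

Let $p=1$, let $\beta\ge2$ be an integer, and let $Q,\tau>0$. Let $\mathcal N$ be the class of stationary associated sequences with values in $[0,1]$ and marginal distribution function $F$ such that

- $2\sum_{k\ge1}\mathrm{Cov}(X_0,X_k)\le\tau^2$;
- $y-F(y)$ belongs to the periodic Sobolev space $H^\beta[0,1]$, and $\int_0^1(F^{(\beta)})^2\le Q$.

Let $\widehat g_l$, $l\in\mathbb Z$, be the Fourier coefficients of $y-\widehat F_0(y)$. Define
$$F_n^*(y)=y-\sum_l\big(1-|2\pi lh|^\beta\big)_+\widehat g_l\,e^{2\pi ily},\qquad h=\Big(\frac{\beta\tau^2}{\pi(\beta+1)(2\beta+1)Qn}\Big)^{1/(2\beta+1)}.$$
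This is kernel smoothing on the circle, with the kernel whose Fourier transform is $(1-|t|^\beta)_+$. Pinsker's constant is
$$P=\big((2\beta+1)Q\big)^{1/(2\beta+1)}\Big(\frac\beta{\pi(\beta+1)}\Big)^{2\beta/(2\beta+1)}.$$

**Theorem 12** *As $n\to\infty$,*
$$\inf_{\widetilde F}\sup_{\mathcal N}\mathbb E\int_0^1(\widetilde F-F)^2\ \sim\ \sup_{\mathcal N}\mathbb E\int_0^1(F_n^*-F)^2\ \sim\ P\Big(\frac{\tau^2}n\Big)^{2\beta/(2\beta+1)}.$$

We use Pinsker's theorem in the following form.

**Lemma 13 (Pinsker (1980))** *Let $I$ be an interval of length $\ell$, and let $\mathcal G$ be the set of $g\in H^\beta(\mathbb R)$ supported in $I$ with $\|g^{(\beta)}\|_2^2\le Q$. In the white noise model $dY=g\,dy+\varepsilon\,dW$ on $I$, the minimax integrated squared risk over $\mathcal G$ is asymptotic to $P(\ell\varepsilon^2)^{2\beta/(2\beta+1)}$ as $\varepsilon\to0$.*

This is the theorem for ellipsoids; compare Golubev and Nussbaum (1990). Indeed, the boundary conditions define a subspace of finite codimension in the periodic Sobolev space on $I$. By the min-max principle, the eigenvalues of the form $\|g^{(\beta)}\|_2^2$ are then asymptotic to $(\pi l/\ell)^{2\beta}$, as in the periodic case.

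**Proof (of Theorem 12):** *Upper bound.* By Lemma 3(i), $\big|\iint H_k(y,z)e^{-2\pi il(y-z)}dy\,dz\big|\le\mathrm{Cov}(X_0,X_k)$. Hence
$$n\,\mathrm{Var}\,\widehat g_l\le\tau^2+\mathrm{Var}\int_{X_0}^1e^{-2\pi ily}dy\le\tau^2+\frac1{1+l^2}.$$
The integrated squared bias is at most $Qh^{2\beta}$. By Parseval's identity, the risk is at most
$$Qh^{2\beta}+\frac{\tau^2}{n}\sum_l\big(1-|2\pi lh|^\beta\big)_+^2+O(n^{-1})=Qh^{2\beta}+\frac{2\beta^2\tau^2}{\pi(\beta+1)(2\beta+1)nh}+O(n^{-1}).$$
Substituting the value of $h$ gives the stated bound.

*Lower bound, Step 1: splines.* Take $I\subset[1/4,3/4]$ so short that $\|g'\|_\infty\le1/2$ for all $g\in\mathcal G$. This is possible because $\|g'\|_\infty\le\ell^{\beta-3/2}Q^{1/2}$. Divide $I$ into $M=\lceil n^{0.3}\rceil$ cells $I_\lambda$ of length $\delta=\ell/M$, and extend this grid to $\mathbb R$. Let $\Pi$ denote averaging over cells, and let $\bar g_\lambda$ be the average of $g$ on $I_\lambda$. Let $b$ be the $\beta$-fold convolution of the uniform density on $[-\delta/2,\delta/2]$. Put
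$$\phi_\lambda=\mathbb 1_{I_\lambda}*b,\qquad Sg=(\Pi g)*b=\sum_\lambda\bar g_\lambda\phi_\lambda .$$
For large $n$ these functions are supported in $(0,1)$. We have $\int\phi_\lambda=\delta$ and $\sum_\lambda|\phi_\lambda'|\le\|b'\|_1\le2/\delta$.

Each differentiation of $Sg$ replaces one uniform factor of $b$ by a difference quotient of step $\delta$. Up to a translation, this quotient commutes with $\Pi$. Hence $\|(Sg)^{(\beta)}\|_2^2\le Q$ and $\|(Sg)'\|_\infty\le1/2$.

The operator $g\mapsto(\Pi g)*b$ is positive, acts within distance $\beta\delta$, and reproduces affine functions. Taylor's formula therefore gives $|Sg(y)-g(y)|\le\beta\delta\int_{|z-y|\le\beta\delta}|g''(z)|\,dz$. Consequently
$$\sup_{g\in\mathcal G}\|Sg-g\|_2=O(\delta^2)=O(n^{-0.6}). \tag{13}$$

*Step 2: the sequences.* Put $L=\lceil n^{0.95}\rceil$ and $s^2=\tau^2/(\ell\delta L)$. Let $\xi_\lambda$ be independent sequences from Lemma 10 with covariances $(1-|k|/L)_+$. For $g\in\mathcal G$, apply Lemma 9 on $[0,1]$ with
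$$F_0(y)=y-Sg(y),\qquad\psi_\lambda=\frac\delta4\phi_\lambda,\qquad Z_\lambda(t)=\mathrm{cl}\big(4s\,\xi_\lambda(t)/\delta\big).$$
This is allowed because $\sum_\lambda|\psi_\lambda'|\le1/2\le f_0$. The marginal is $y-Sg(y)$. By (9), $2\sum_{k\ge1}\mathrm{Cov}(X_0,X_k)\le M\delta^2s^2L=\tau^2$. So the sequence belongs to $\mathcal N$.

*Step 3: reduction to white noise.* We have $s/\delta\asymp n^{-0.025}$. So, outside an event of probability at most $2nM\exp(-cn^{0.05})$, no truncation occurs for $1\le t\le n$, and
$$G_t(y)=y-\sum_\lambda\big(\bar g_\lambda+s\,\xi_\lambda(t)\big)\phi_\lambda(y).$$
Outside that event the sample is a function, not depending on $g$, of the $\eta_t$ and of the variables $\bar g_\lambda+s\xi_\lambda(t)$. By Lemma 10, the latter can be generated from independent normal observations with means $\bar g_\lambda$ and variance
$$\frac{s^2L}{n+L}=\frac{\varepsilon^2}\delta,\qquad\text{where }\ \varepsilon^2=\frac{\tau^2}{\ell(n+L)}.$$
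These have the law of the cell averages $\delta^{-1}\int_{I_\lambda}dY$ in Lemma 13.

Now take any estimator $\widetilde F$, which we may assume has values in $[0,1]$. Applied to the generated sample, it gives a randomized estimator $y-\widetilde F(y)$ of $g$ in the white noise model. By (13), the square root of the maximal risk of this estimator exceeds that of $\widetilde F$ over $\mathcal N$ by at most $O(n^{-0.6})$, which is $o(n^{-\beta/(2\beta+1)})$. Randomization does not lower a quadratic risk, and $\ell\varepsilon^2\sim\tau^2/n$. Lemma 13 completes the proof. ■

## 5. The Optimal Bandwidth for a Fixed Sequence

For $a>2$ the empirical distribution function has the optimal rate, and choosing the bandwidth is a second order problem. We treat it for $p=1$, under the kind of bivariate smoothness used by Azevedo and Oliveira (n.d.):

$(A_5)$ The gradients of the functions $H_k$, $k\ge1$, are Lipschitz with a common constant.

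In this section $u$ is a bounded symmetric probability density on $[-1,1]$, bounded away from zero near the origin, with distribution function $U$. The marginal density $f$ is continuously differentiable near $x$, with $f(x)>0$ and $f'(x)\neq0$. Constants may depend on the sequence. Put
$$\gamma_1=2f(x)\int tU(t)u(t)\,dt>0,\qquad\gamma_2=\Big(\frac{f'(x)}2\int t^2u(t)\,dt\Big)^2>0 .$$
Let $h_n^*$ be any minimizer of the mean square error (MSE) of $\widehat F_h(x)$ over $[0,h_0]$, where $h_0$ is a sufficiently small positive constant.

**Theorem 14** *(i) If $(A_1)$ and $(A_5)$ hold and $\sum_k\mathrm{Cov}^{1/4}(X_0,X_k)<\infty$, then $h_n^*\sim(\gamma_1/(4\gamma_2n))^{1/3}$, as for independent observations.*

*(ii) For each $2<a<4$ there are two sequences with the same marginal, both satisfying $(A_1)$, $(A_5)$ and $\mathrm{Cov}(X_0,X_k)\le k^{-a}$, such that $h_n^*\asymp n^{-1}$ for the first and $h_n^*\asymp n^{-a/(2a+4)}$ for the second.*

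**Proof:** Let $\Delta_n(h)=n\big(\mathrm{MSE}\,\widehat F_h(x)-\mathrm{MSE}\,\widehat F_0(x)\big)$. Expand the bias and the variance of a single summand by Taylor's formula. As $h\to0$, uniformly in $n$,
$$\Delta_n(h)=-\gamma_1h(1+o(1))+\gamma_2nh^4(1+o(1))+R_n(h), \tag{14}$$
where
$$R_n(h)=2\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\Big[\iint H_k(x-hs,x-ht)u(s)u(t)\,ds\,dt-H_k(x,x)\Big].$$

(i) Write $c_k=\mathrm{Cov}(X_0,X_k)$. By $(A_5)$, the value of $H_k$ at any point differs by $O(w^2)$ from its average over the square of side $w$ centered there. That average is at most $c_k/w^2$, so $\sup H_k\lesssim c_k^{1/2}$. By $(A_5)$ and the symmetry of $u$, the bracket above is also $O(h^2)$. Hence
$$|R_n(h)|\lesssim h\sum_k\min\big(h,c_k^{1/2}/h\big).$$
The terms of this sum tend to zero with $h$ and are dominated by $c_k^{1/4}$. So $R_n(h)=o(h)$ uniformly in $n$. Now $\Delta_n(h_n^*)\le0$ forces $h_n^*=O(n^{-1/3})$, and minimizing (14) gives the result.

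(ii) Let $F_0$ be normal with mean different from $x$. For $j\ge1$ put $w_j=2^{-j}$ and $L_j=\lceil w_j^{-4/a}\rceil$. Take independent sequences $\xi_j$ from Lemma 10 with covariances $(1-|k|/L_j)_+$. Apply Lemma 9 with
$$Z_j(t)=\mathrm{cl}(\xi_j(t)),\qquad\psi_j(y)=\kappa w_j\psi\big((y-x)/w_j\big).$$
Here $\kappa$ is small, and $\psi$ is smooth, has values in $[0,1]$, vanishes outside $[-1,1]$ and is constant on $[-1/2,1/2]$.

The marginal is $F_0$. The Hermite expansion of $\mathrm{cl}$, whose linear term is nonzero, gives $\rho_j(k)\asymp(1-|k|/L_j)_+$. By (9), $c_k\le4\kappa^2\sum_{L_j>k}w_j^4\le k^{-a}$. At each point at most one $\psi_j$ has a nonzero first or second derivative. So the partial sums of the series for $H_k$ in (9) have uniformly bounded Hessians, and $(A_5)$ holds.

With $u_h=h^{-1}u(\cdot/h)$ and $n\ge2$, formula (9) gives
$$R_n(h)=\sum_j\Lambda_j\big[(\psi_j*u_h)(x)^2-\psi_j(x)^2\big],\qquad\Lambda_j=2\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\rho_j(k)\asymp\min(L_j,n).$$
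The terms with $w_j\ge2h$ vanish.

For the first sequence, let $\psi$ vanish on $[-1/2,1/2]$ without being identically zero. All the terms of $R_n(h)$ are then nonnegative. Keeping one with $w_j$ a small multiple of $h$ gives the lower bound in
$$\min(h^{2-4/a},nh^2)\lesssim R_n(h)\lesssim nh^2. \tag{15}$$
Since $2-4/a<1$, (14) and (15) show that $\Delta_n(h)>0$ for $C/n\le h\le h_0$. They also show that $\min\Delta_n\le-c/n$ and $\Delta_n(h)\ge-Ch$. Hence $h_n^*\asymp1/n$.

For the second sequence, let $\psi=1$ on $[-1/2,1/2]$. All the terms are now nonpositive, and $(\psi_j*u_h)(x)\le\psi_j(x)/2$ when $w_j/h$ is small. Since $a>2$,
$$\min(h^{2-4/a},nh^2)\lesssim-R_n(h)\lesssim\sum_{w_j<2h}w_j^{2-4/a}\lesssim h^{2-4/a}.$$
Put $\bar h=n^{-a/(2a+4)}$. Evaluating (14) at a small multiple of $\bar h$ gives $\min\Delta_n\le-c\bar h^{2-4/a}$. On the other hand, $\Delta_n(h)\ge-Ch^{2-4/a}+cnh^4$ on $[0,h_0]$. Hence $h_n^*\asymp\bar h$. ■

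**Remark 15** *Theorem 14 revises both bandwidth conclusions of Azevedo and Oliveira (n.d.) in dimension one. They obtain the order $n^{-1}$, by minimizing a remainder term, under the condition $\sum_kk\,c_k^{1/3}<\infty$. By Hölder's inequality this condition implies $\sum_kc_k^{1/4}<\infty$. So, under $(A_5)$, the optimal order is in fact $n^{-1/3}$.*

*They obtain the order $n^{-1/3}$ when the $c_k$ decrease and $\sum_kc_k^{\,q}<\infty$ for some $q<1/3$. This is correct for $q\le1/4$, but the first sequence in (ii) shows that no $q>1/4$ suffices. Their requirement that second derivatives be continuous does not change this. Replacing $\psi_j$ by $\psi_j/j$ makes every $H_k$ twice continuously differentiable and divides the lower bound in (15) by $\log^2(1/h)$, so that $h_n^*=O(n^{-1}\log^2n)$.*

**Remark 16** *The gain in rate shown in Corollary 8 also occurs for a single sequence, not depending on $n$. Take the second construction above with $1<a<2$, so that the covariances are summable. The term with $L_j\asymp n$ gives $\mathrm{Var}\,\widehat F_0(x)\ge n^{-1}\Lambda_j\psi_j(x)^2\gtrsim n^{-a/2}$. The marginal is normal, so Theorem 7 applies with every $\beta$. Kernels of sufficiently high order therefore achieve a mean square error $O(n^{-1+\varepsilon})$ for any $\varepsilon>0$.*

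## Bibliography

Azevedo, C. and Oliveira, P. E. (2000). Kernel-type estimation of bivariate distribution function for associated random variables. In *New Trends in Probability and Statistics*, 17–25.

Azevedo, C. and Oliveira, P. E. (n.d.). Simulation results of finite dimensional distributions of the empirical process. Manuscript, Universidade do Minho and Universidade de Coimbra.

Bagai, I. and Prakasa Rao, B. L. S. (1991). Estimation of the survival function for stationary associated processes. *Statist. Probab. Lett.*, **12**, 385–391.

Bulinski, A. V. and Shashkin, A. P. (2007). *Limit Theorems for Associated Random Fields and Related Systems*. World Scientific, Singapore.

Cai, Z. and Roussas, G. (1998). Efficient estimation of a distribution function under quadrant dependence. *Scand. J. Statist.*, **25**, 211–224.

Chacón, J. E., Monfort, P. and Tenreiro, C. (2014). Fourier methods for smooth distribution function estimation. *Statist. Probab. Lett.*, **84**, 223–230.

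Demichev, V. P. (2014). An optimal estimate for the covariance of indicator functions of associated random variables. *Theory Probab. Appl.*, **58**, 675–683.

Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.*, **27**, 642–669.

Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. *Ann. Math. Statist.*, **38**, 1466–1474.

Estévez-Pérez, G. and Vieu, P. (2002). Influence de la longue mémoire sur le comportement asymptotique d'estimateurs fonctionnels. *C. R. Acad. Sci. Paris, Ser. I*, **335**, 271–274.

Golubev, G. K. and Levit, B. Y. (1996). On the second order minimax estimation of distribution functions. *Math. Methods Statist.*, **5**, 1–31.

Golubev, G. K. and Nussbaum, M. (1990). A risk bound in Sobolev class regression. *Ann. Statist.*, **18**, 758–778.

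Jin, Z. and Shao, Y. (1999). On kernel estimation of a multivariate distribution function. *Statist. Probab. Lett.*, **41**, 163–168.

Lebowitz, J. (1972). Bounds on the correlations and analyticity properties of ferromagnetic Ising spin systems. *Comm. Math. Phys.*, **28**, 313–321.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35**, 454–466.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.*, **74**, 119–128.

Newman, C. M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. In *Inequalities in Statistics and Probability*, IMS Lecture Notes - Monograph Series, **5**, 127–140.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, **16**, 120–133.

Reiss, R.-D. (1981). Nonparametric estimation of smooth distribution functions. *Scand. J. Statist.*, **8**, 116–119.

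Roussas, G. (1991). Kernel estimates under association: strong uniform consistency. *Statist. Probab. Lett.*, **12**, 393–403.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
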